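\documentclass[aps,pre,twocolumn,amsmath,amssymb]{revtex4}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}
\title{Critical Line in Random Threshold Networks from a One-Step Recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Rohlf's scaling law $K_c\sim m^2/(2\ln m)$ for the annealed critical connectivity of Random Threshold Networks (RTN) with Poissonian connectivity. Here thresholds are independent of the wiring, and their mean absolute value $m$ tends to infinity. The proof covers uniform thresholds, all distributions with variance $O(m)$, including the Poissonian, and discretized Gaussians with variance parameter of order $m^\beta$ for every $0\le\beta<2$. It rests on one inequality between the damage at two neighboring thresholds, and uses neither Stirling's formula nor a central limit theorem. The law was originally asserted for every distribution with variance $\sim m^\beta$, $\beta<2$. We show that this is false for each $\beta\in(1,2)$, and give a necessary and sufficient condition for the law. Last, we find the best bounds on $K_c$ that follow from a variance $o(m^2)$ alone.
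\end{abstract}

\maketitle

\section{Introduction}
Whether a small perturbation dies out or spreads is one of the first questions to ask about a network of interacting switches. Kauffman \cite{Kauffman} studied it for Random Boolean Networks, and Derrida and Pomeau \cite{DP} made it tractable with the annealed approximation. In this framework a network is critical when one flipped site damages, on average, one site at the next time step. Rigorous links between this criterion and the later dynamics are known for certain ensembles \cite{Sesh}.

In Random Threshold Networks (RTN), each site compares a signed sum of its inputs with a threshold. For Poissonian connectivity and zero threshold, Rohlf and Bornholdt \cite{RB} found the critical connectivity $K_c\approx1.849$. A variant with fixed in-degree was analyzed by Szejka, Mihaljev and Drossel \cite{SMD}. Rohlf \cite{Rohlf} considered large thresholds with mean absolute value $m$, and obtained
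\begin{equation}\label{law}
K_c\sim L:=\frac{m^2}{2\ln m}\qquad(m\to\infty).
\end{equation}
He stated that this law holds for all threshold distributions with variance $\sim m^\beta$, $0\le\beta<2$. His derivation counts input configurations separately for two parities and replaces the random in-degree by its mean. It then approximates a binomial coefficient by a Gaussian, adds the threshold variance to the variance of that Gaussian, and checks an ansatz. The errors of these replacements are not estimated, and we know of no later proof.

In this paper, we compare the damage at threshold $h$ with the damage at threshold $h-1$. At average connectivity $K$, their ratio lies between $1-h/K$ and $1/(1+h/K)$. Multiplying these ratios gives one Gaussian formula for all threshold distributions, from which Eq.~(\ref{law}) follows by Markov's inequality under a moment condition. This condition holds for every family for which Eq.~(\ref{law}) is examined in \cite{Rohlf}.

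Some condition beyond the variance is unavoidable: \emph{for $1<\beta<2$, the claim about arbitrary distributions is false}. We give a counterexample, and a criterion that identifies exactly the cases in which Eq.~(\ref{law}) is true.

The ingredients are classical. Reading off damage from the sum of the remaining inputs is standard, see e.g.\ \cite{SMD}. Here this sum has the Skellam distribution \cite{Skellam}, and our identities for it are the usual recurrences of the modified Bessel functions $I_h$. A formula equivalent to Eq.~(\ref{deriv}) appears in the study of $I_h+I_{h+1}$ by Baricz and Pog\'any \cite{BP}. Multiplying ratios of consecutive probabilities is the textbook route to the de Moivre--Laplace theorem \cite{Feller}. Closest to our method, Balachandran, Viles and Kolaczyk \cite{BVK} multiply and normalize such ratios for the Skellam distribution, starting from the Bessel inequalities of Amos \cite{Amos}. What we observe is that for the damage, a sum of two neighboring Skellam probabilities, sufficiently sharp ratio bounds take two lines. None of the cited results is assumed below.

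\section{Random Threshold Networks}
We use the model of \cite{Rohlf}. There are $N$ spins $s_i=\pm1$, updated in parallel by
\begin{equation}
s_i(t+1)=\mathrm{sgn}\Big(\sum_{j=1}^N c_{ij}s_j(t)-H_i\Big),
\end{equation}
with $\mathrm{sgn}(0)=-1$. The couplings $c_{ij}$ are independent. Each equals $+1$ or $-1$ with probability $K/(2N)$ apiece, and vanishes otherwise. The absolute thresholds $H_i$ are independent of the couplings and are distributed like a random variable $H\in\{0,1,2,\dots\}$, with finite mean $m$ and variance $\sigma^2$. (In \cite{Rohlf}, $K$, $H_i$ and $m$ are written $\bar K$, $|h_i|$ and $\bar{|h|}$.)

Choose a state independently of the network and flip one spin. The damage $\bar d(K)$ is the expected number of spins that differ one step later, in the limit $N\to\infty$. As in \cite{RB,Rohlf}, the critical connectivity is \emph{defined} by
\begin{equation}\label{crit}
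\bar d(K_c)=1 .
\end{equation}
All our results concern this annealed quantity. We write $a\sim b$ for $a/b\to1$.

\section{Calculating the critical line}
The results are stated in this section. The complete proof of the scaling law occupies Appendices \ref{appA}--\ref{appC}.

\subsection{Uniform threshold}
Let $d_h=d_h(K)$ be the damage when all absolute thresholds equal $h$. Let $X$ be the sum of a Poisson($K$) number of independent fair signs, and put $q_j=\Prob(X=j)$. A flipped input changes the output of a site exactly when its other inputs sum to $h$ or $h+1$. Hence
\begin{equation}\label{dh}
d_h=K\,(q_h+q_{h+1}).
\end{equation}
In Appendix~\ref{appA} we show that $d_h$ increases strictly with $K$, and that for all $K>0$ and $h\ge1$
\begin{equation}\label{ratio}
\boxed{\;1-\frac hK\;\le\;\frac{d_h}{d_{h-1}}\;\le\;\frac1{1+h/K}\;}
\end{equation}
For $h\ll K$, both bounds are close to $e^{-h/K}$. Taking their product (Appendix~\ref{appB}) yields
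\begin{equation}\label{gauss}
d_h=(1+o(1))\sqrt{\frac{2K}{\pi}}\;e^{-h^2/2K}+o(1)
\end{equation}
as $K\to\infty$, with both error terms \emph{uniform in $h\ge0$}.

\subsection{Distributed thresholds}
Since thresholds are independent of the wiring, $\bar d=\E\,d_H$. Equation~(\ref{gauss}) is uniform in $h$, so it can be averaged:
\begin{equation}\label{avg}
\bar d(K)=(1+o(1))\sqrt{\frac{2K}{\pi}}\;\E\,e^{-H^2/2K}+o(1)
\end{equation}
as $K\to\infty$, uniformly over all threshold distributions.

For a fixed distribution, $\bar d$ is strictly increasing, because every $d_h$ is. Since $0<d_h\le K$, it is continuous by dominated convergence and tends to $0$ as $K\to0$. By Eq.~(\ref{avg}) it is unbounded. Thus Eq.~(\ref{crit}) has exactly one solution, and $\bar d(K)-1$ has the sign of $K-K_c$.

\subsection{Universal scaling of the critical line}
It therefore suffices to evaluate the damage at $K=cL$ for fixed $c>0$. There Eq.~(\ref{avg}) reads
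\begin{equation}\label{scaled}
\bar d(cL)=(1+o(1))\sqrt c\,A(c)+o(1),
\end{equation}
where
\begin{equation}
A(c)=\frac{\E\big[m^{\,1-(H/m)^2/c}\big]}{\sqrt{\pi\ln m}} .
\end{equation}
For a uniform threshold the numerator is $m^{1-1/c}$. The damage then tends to $0$ for $c<1$ and to infinity for $c>1$, which already proves Eq.~(\ref{law}) in this case. Appendix~\ref{appC} extends this observation as follows.

\medskip\noindent\textbf{Theorem.} \emph{Consider any sequence of threshold distributions with $m\to\infty$.}

(a) \emph{One always has $K_c\le(1+o(1))L$.}

(b) \emph{One has $K_c\sim L$ if, for some fixed $p\ge2$,}
\begin{equation}\label{moment}
\E|H-m|^p=O(m^{p-1}).
\end{equation}

(c) \emph{In general, $K_c\sim L$ if and only if $\limsup_{m\to\infty}A(c)\le1$ for every fixed $c\in(0,1)$.}
\medskip

With $p=2$, part (b) covers every distribution with $\sigma^2=O(m)$. This includes uniform and Poisson distributed thresholds, and the whole range $0\le\beta\le1$ of the original claim.

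For $1<\beta<2$, it covers every family whose spread is $O(m^{\beta/2})$ when measured by a high enough moment:
\begin{equation}\label{spread}
\E|H-m|^p=O(m^{p\beta/2})\quad\text{for some }p\ge\frac{2}{2-\beta}.
\end{equation}
In particular, it covers the discretized Gaussians of \cite{Rohlf},
\begin{equation}\label{dg}
\Prob(H=h)\propto e^{-(h-\mu)^2/2\mu^{\beta}},\qquad 0\le h\le M,
\end{equation}
as $\mu\to\infty$, for every $0\le\beta<2$ and any cutoff $M\ge\mu$. For these, $m\sim\mu$ (Appendix~\ref{appC}).

Two further observations of \cite{Rohlf} follow from the same formulas. The first is the slow approach to the asymptote. For a uniform threshold, Eq.~(\ref{gauss}) at $K_c$ gives $m^2/K_c=\ln(2K_c/\pi)+o(1)$. Inserting $K_c\sim L$ on the right, we get
\begin{equation}
K_c=\frac{m^2}{2\ln m-\ln(\pi\ln m)+o(1)} .
\end{equation}
The second is the cross-over. For large integer $m$, the damage curves for Poisson distributed and for uniform thresholds with mean $m$ intersect at a connectivity $K_d\sim m^2$ (Appendix~\ref{appD}).

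\subsection{Effect of rare low thresholds}
A site with threshold zero contributes damage of order $\sqrt K$, which is almost of order $m$ at $K=L$. A fraction of such sites somewhat larger than $1/m$ is thus enough to move the critical line. A variance $m^\beta$ with $\beta>1$ leaves room for them.

To make this precise, take positive integers $m$ and $r=o(m)$, and let
\begin{equation}\label{two}
\Prob(H=0)=\frac r{m+r},\quad \Prob(H=m+r)=\frac m{m+r}.
\end{equation}
The mean is $m$ and the variance is $\sigma^2=mr$. At $K=c\pi m^2/(2r^2)$ with fixed $c>1$, Eq.~(\ref{gauss}) gives
\begin{equation}\label{counter}
\bar d(K)\ge\frac{r}{m+r}\,d_0(K)\longrightarrow\sqrt c>1 .
\end{equation}
Hence $K_c\le(1+o(1))\pi m^4/(2\sigma^4)$. For $r=\lceil m^{\beta-1}\rceil$ with $1<\beta<2$, we have $\sigma^2\sim m^\beta$, but $K_c=O(m^{4-2\beta})=o(L)$. This disproves the unrestricted form of the claim.

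The example is the worst possible one. Appendix~\ref{appE} shows that whenever $m\to\infty$ and $0<\sigma^2=o(m^2)$,
\begin{equation}\label{var}
K_c\ge(1-o(1))\min\Big\{L,\ \frac{\pi m^4}{2\sigma^4}\Big\}.
\end{equation}
By Eq.~(\ref{counter}) and part (a), the distributions (\ref{two}) attain this bound. For $\beta=3/2$, for instance, they have $K_c\sim\pi m/2$, whereas the Gaussians (\ref{dg}) attain the upper bound $L$.

\section{Discussion}
The scaling law for the annealed critical line was reduced to the single inequality (\ref{ratio}). The argument is short because the in-degree is kept random: the Poisson average, which is replaced by a typical degree in \cite{Rohlf}, is what provides the recursion in $h$. No parity cases arise and no factorial has to be estimated. The prefactor comes from the fact that probabilities sum to one. It is twice the prefactor in Eq.~(20) of \cite{Rohlf}, which does not affect the leading order of $K_c$.

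The proof also shows why variances cannot simply be added. At $K=L$, the mean threshold lies $\sqrt{2\ln m}$ standard deviations into the tail of the input sum, where rare low thresholds can outweigh all others. Universality is therefore a property of the lower tail of the threshold distribution. Correlations between thresholds and in-degrees, studied numerically in \cite{Rohlf}, have not been considered here.

\appendix
\section{Derivation of the ratio bound}\label{appA}
Each of the $N$ sites reads the flipped spin with probability $K/N$. Independently of this, its other inputs are independent fair signs, whatever the state, because the couplings have random signs. Their number tends in distribution to Poisson($K$). If they sum to $x$, the output changes exactly when $x-1\le h<x+1$. This proves Eq.~(\ref{dh}).

The generating function of $X$ is
\begin{equation*}
\sum_{j\in\mathbb Z}q_jz^j=e^{K(z+z^{-1}-2)/2}=e^{-2K}e^{K(1+z)^2/2z}.
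\end{equation*}
Expanding the last form gives
\begin{equation*}
q_j=e^{-2K}\sum_{n\ge0}\frac{(K/2)^n}{n!}\binom{2n}{n+j},
\end{equation*}
so $q_{-j}=q_j$ and $q_0\ge q_1\ge q_2\ge\dots>0$. Differentiating the middle form in $z$ and in $K$, respectively, gives
\begin{align}
2jq_j&=K(q_{j-1}-q_{j+1}),\label{rec}\\
2\,\partial_Kq_j&=q_{j-1}-2q_j+q_{j+1}.\label{heat}
\end{align}

Let $h\ge1$. By Eq.~(\ref{rec}) and the ordering of the $q_j$,
\begin{equation*}
d_{h-1}-d_h=2hq_h,\qquad d_h\le2Kq_h\le d_{h-1}.
\end{equation*}
Hence $\frac hKd_h\le d_{h-1}-d_h\le\frac hKd_{h-1}$, which is Eq.~(\ref{ratio}).

For $h\ge0$, Eqs.~(\ref{heat}) and (\ref{rec}) give
\begin{align}
\partial_Kd_h&=q_h+q_{h+1}+\tfrac K2\big(q_{h-1}-q_{h+1}-q_h+q_{h+2}\big)\nonumber\\
&=(h+1)q_h-hq_{h+1}>0,\label{deriv}
\end{align}
so $d_h$ increases strictly with $K$.

\section{Derivation of the Gaussian formula}\label{appB}
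For $1\le j\le K/2$, Eq.~(\ref{ratio}) implies
\begin{equation}\label{step}
\ln(d_j/d_{j-1})=-j/K+O(j^2/K^2).
\end{equation}
Let $K\to\infty$ and $n=\lfloor K^{3/5}\rfloor$. Summing over $j\le h$, we find, uniformly for $0\le h\le n$,
\begin{equation}\label{shape}
d_h=d_0\exp\Big[-\frac{h^2}{2K}+O(K^{-1/5})\Big].
\end{equation}
All ratios in Eq.~(\ref{ratio}) are at most $1/(1+1/K)$, and $d_0\le K$. A geometric series therefore bounds the remaining terms:
\begin{equation}\label{tail}
\sum_{h>n}d_h\le Kd_n=O\big(K^2e^{-n^2/2K}\big)=o(1).
\end{equation}

To find $d_0$, note that $\sum_{h\ge0}(q_h+q_{h+1})=1$ by the symmetry of $X$. Thus
\begin{equation*}
K=\sum_{h\ge0}d_h=(1+o(1))\,d_0\sum_{h=0}^ne^{-h^2/2K}+o(1).
\end{equation*}
The last sum differs by at most $1$ from $\int_0^ne^{-x^2/2K}dx\sim\sqrt{\pi K/2}$. So $d_0\sim\sqrt{2K/\pi}$, and Eq.~(\ref{shape}) gives Eq.~(\ref{gauss}) for $h\le n$. For $h>n$, both $d_h$ and $\sqrt K e^{-h^2/2K}$ are uniformly $o(1)$, so Eq.~(\ref{gauss}) holds there too.

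\section{Asymptotic scaling of $K_c$}\label{appC}
We prove the three parts of the Theorem from Eq.~(\ref{scaled}).

(a) Fix $c>1$ and $1<t<\sqrt c$. By Markov's inequality, $\Prob(H\le tm)\ge1-1/t$, so
\begin{equation*}
A(c)\ge\frac{(1-1/t)\,m^{1-t^2/c}}{\sqrt{\pi\ln m}}\longrightarrow\infty .
\end{equation*}
Hence $K_c<cL$ for large $m$.

(b) Fix $0<c<1$ and $\sqrt c<t<1$. By Markov's inequality and Eq.~(\ref{moment}), $\Prob(H\le tm)=O(1/m)$, so
\begin{equation*}
A(c)\le\frac{m\,\Prob(H\le tm)+m^{1-t^2/c}}{\sqrt{\pi\ln m}}\longrightarrow0 .
\end{equation*}
Hence $K_c>cL$ for large $m$. With (a), this proves $K_c\sim L$.

(c) If the condition holds, then $\limsup\bar d(cL)\le\sqrt c<1$ for every $c<1$, and we conclude as in (b). Conversely, let $K_c\sim L$ and $c<c'<1$. Then $\bar d(c'L)<1$ for large $m$. Since $A(c)\le A(c')$, this gives $\limsup A(c)\le1/\sqrt{c'}$. Now let $c'\uparrow1$. \hfill$\square$

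\medskip
It remains to check Eq.~(\ref{moment}) for the Gaussians (\ref{dg}). Put $w=\mu^{\beta/2}\in[1,\mu]$. The interval $[\mu-w,\mu]$ contains at least $w/2$ integers, so the normalizing sum is at least $e^{-1/2}w/2$. For each integer $k\ge0$, at most $4w$ integers satisfy $kw\le|h-\mu|<(k+1)w$. For fixed $p\ge2$ it follows that
\begin{equation*}
\E|H-\mu|^p\le8e^{1/2}w^p\sum_{k\ge0}(k+1)^pe^{-k^2/2}=O(w^p).
\end{equation*}
Thus $m=\mu+O(w)\sim\mu$ and $\E|H-m|^p=O(m^{p\beta/2})$. This is $O(m^{p-1})$ once $p\ge2/(2-\beta)$.

\section{Asymptotic scaling of $K_d$}\label{appD}
Let $H$ be Poisson distributed with integer mean $m$, and put $Y=H-m$. Let $K=cm^2$, with $c$ in a fixed compact subinterval of $(0,\infty)$. For $|Y|\le m$, summing Eq.~(\ref{step}) between $m$ and $H$ gives
\begin{equation*}
\ln\frac{d_H}{d_m}=-\frac{2mY+Y^2}{2K}+O\Big(\frac{|Y|}{m^2}\Big).
\end{equation*}
The right side is $O(|Y|/m)$, so expanding the exponential yields
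\begin{equation*}
\frac{d_H}{d_m}=1-\frac{Y}{cm}+\frac{(1-c)Y^2}{2c^2m^2}
+O\Big(\frac{|Y|}{m^2}+\frac{|Y|^3}{m^3}\Big).
\end{equation*}
This also holds for $Y>m$, where $d_H/d_m\le1$ and every term is $O(Y^3/m^3)$. Since $\E Y=0$, $\E Y^2=m$ and $\E Y^4=3m^2+m$, averaging gives
\begin{equation}
\frac{\bar d}{d_m}=1+\frac{1-c}{2c^2m}+O(m^{-3/2}).
\end{equation}
For large $m$, inhomogeneity therefore increases damage at fixed $c<1$ and reduces it at fixed $c>1$. The curves cross, and every crossing in the given range of $c$ satisfies $K_d=m^2+O(m^{3/2})$. We make no claim about the term linear in $m$ proposed in \cite{Rohlf}.

\section{Lower bound on $K_c$ from the variance}\label{appE}
Fix $0<c<1$ and $\sqrt c<t<1$. Let $K$ be $c$ times the minimum in Eq.~(\ref{var}). Then $K\to\infty$ and $\lambda:=m^2/(2K)\ge(\ln m)/c$. For $0\le x\le t$ we have $-2\ln(1-x)\le bx$ with $b=2/(1-t)$, and hence
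\begin{equation*}
\frac{e^{-\lambda x^2}}{(1-x)^2}\le e^{bx-\lambda x^2}\le e^{b^2/4\lambda}=1+o(1).
\end{equation*}
For $x>t$ we have $e^{-\lambda x^2}\le m^{-t^2/c}$. Setting $x=H/m$ and averaging,
\begin{equation*}
\E\,e^{-H^2/2K}\le(1+o(1))\,\sigma^2/m^2+m^{-t^2/c}.
\end{equation*}
For large $m$, the factor $\sqrt{2K/\pi}$ is at most $\sqrt c\,m^2/\sigma^2$ and at most $m$. Equation~(\ref{avg}) thus gives $\bar d(K)\le\sqrt c+o(1)$, so $K_c>K$ for large $m$. This proves Eq.~(\ref{var}).

\begin{thebibliography}{99}
\bibitem{Kauffman} S.~A. Kauffman, J. Theor. Biol. \textbf{22}, 437 (1969).
\bibitem{DP} B. Derrida and Y. Pomeau, Europhys. Lett. \textbf{1}, 45 (1986).
\bibitem{Sesh} C. Seshadhri, Y. Vorobeychik, J.~R. Mayo, R.~C. Armstrong and J.~R. Ruthruff, \emph{Influence and Dynamic Behavior in Random Boolean Networks}, arXiv:1107.3792.
\bibitem{RB} T. Rohlf and S. Bornholdt, Physica A \textbf{310}, 245 (2002); arXiv:cond-mat/0201079.
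\bibitem{SMD} A. Szejka, T. Mihaljev and B. Drossel, New J. Phys. \textbf{10}, 063009 (2008); arXiv:0807.0429.
\bibitem{Rohlf} T. Rohlf, \emph{Critical Line in Random Threshold Networks with Inhomogeneous Thresholds}, arXiv:0707.3621.
\bibitem{Skellam} J.~G. Skellam, J. R. Stat. Soc. \textbf{109}, 296 (1946).
\bibitem{BP} \'A. Baricz and T.~K. Pog\'any, \emph{On a sum of modified Bessel functions}, arXiv:1301.5429.
\bibitem{Feller} W. Feller, \emph{An Introduction to Probability Theory and Its Applications}, Vol.~I, 3rd ed. (Wiley, New York, 1968), Ch.~VII.
\bibitem{BVK} P. Balachandran, W. Viles and E.~D. Kolaczyk, \emph{Exponential-type Inequalities Involving Ratios of the Modified Bessel Function of the First Kind and their Applications}, arXiv:1311.1450.
\bibitem{Amos} D.~E. Amos, Math. Comp. \textbf{28}, 239 (1974).
\end{thebibliography}

\end{document}
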